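# Classical phase space models beyond stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gross and Walter showed that the von Neumann entropies of a stabilizer state are, up to a fixed shift, the Shannon entropies of a distribution on phase space. We extend this model to every state of finitely many qudits, in any local dimension. The error on all subsystems is bounded by a single quantity $\Delta$, which vanishes exactly on stabilizer states and equals the Shannon stabilizer entropy for pure states. Every balanced information inequality, and every balanced inequality that follows from common information, therefore holds up to a multiple of $\Delta$. The multiple depends on neither the number nor the dimension of the qudits, and for the Ingleton inequality it is at most two. In contrast, stabilizer states obey all balanced linear rank inequalities only when the local dimension is square-free. We also give an exact classical model for the von Neumann entropy of bosonic Gaussian states, and show that bosonic and fermionic Gaussian states obey all balanced information inequalities.

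## I. Introduction and Results

An *information inequality* is a linear inequality $\sum_I\nu_IH(X_I)\ge0$ that holds for the joint Shannon entropies of all finite-valued random variables. It is *balanced* if $\sum_{I\ni i}\nu_I=0$ for each party $i$ [1]. Strong subadditivity and the Zhang–Yeung inequality [2] are balanced. Monotonicity, which fails for the von Neumann entropy $S$, is not.

Gross and Walter [3] associated with each stabilizer state $\rho$ of $n$ qudits a random point $X$ of the phase space $\mathbb Z_d^{2n}$ such that
$$S(\rho_I)=H(X_I)-|I|\tag{1}$$
for all subsystems $I$. The shift cancels in balanced expressions, so stabilizer states obey all balanced information inequalities. They also obey the Ingleton inequality [3,4],
$$\operatorname{Ing}(\rho):=I(A:B|C)+I(A:B|D)+I(C:D)-I(A:B)\ge0 .$$
Ref. [3] proposed looking for such models for other states. For Gaussian states it treated the Rényi-2 entropy and left the von Neumann entropy open.

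An exact model cannot exist for all states, since Sun [5] and Fanizza [6] found states that violate a balanced information inequality. In this work we show that a model with a controlled error always exists.

Given any state $\rho$, let $X$ have the distribution
$$p(x)=d^{-n}\operatorname{tr}\big(\rho\,w(x)\rho\,w(x)^\dagger\big),$$
where $w(x)$ are the Weyl operators, and put $\Delta(\rho)=H(X)-n-S(\rho)$. Our main result (Theorem 2) is that
$$0\le H(X_I)-|I|-S(\rho_I)\le\Delta(\rho)\qquad\text{for all }I.\tag{2}$$
Thus the error on the whole system bounds the error on every subsystem. We have $\Delta(\rho)=0$ exactly for stabilizer states, and then $X$ is the variable of Ref. [3] and (2) reduces to (1). For pure states, $\Delta$ is the stabilizer entropy $M_1$ [7,8].

Let $\nu_+$ be the sum of the positive coefficients of a balanced information inequality. It follows from (2) that every state satisfies
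$$\sum_I\nu_IS(\rho_I)\ge-\nu_+\,\Delta(\rho).\tag{3}$$
The Ingleton inequality needs a further argument, because general random variables violate it. We prove (Theorem 4) that
$$\operatorname{Ing}(\rho)\ge-2\big(\Delta(\rho_{AB})-\Delta(\rho_B)\big)\ge-2\Delta(\rho).\tag{4}$$
More generally, every balanced inequality that follows from common information holds up to $C\Delta(\rho)$, where $C$ depends only on the inequality (Theorem 6). This covers the families proved for stabilizer states in Ref. [4].

These bounds are sharp in several respects. The error cannot in general be sublinear in $\Delta$, and no stabilizer Rényi entropy of order $\alpha>1$ can replace $\Delta$ (Proposition 7). Theorem 6 also does not extend to all balanced linear rank inequalities: unless $d$ is square-free, one of them fails already at $\Delta=0$ (Theorem 8).

For a bosonic Gaussian state we construct a random vector $X$, complex normal given a uniform parameter $T$, such that
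$$S(\rho_I)=\tfrac12H(X_I|T)-|I|\log\pi\tag{5}$$
(Theorem 9). Consequently, the balanced inequalities obeyed by the von Neumann entropies of these states are exactly those obeyed by normal random vectors. Fermionic Gaussian states obey them too. This answers the question of Ref. [3].

We do not claim that the numerical constants in (3) and (4) are optimal. Nor do we decide whether the four-party Zhang–Yeung inequality holds for all quantum states.

**Related Work.** For pure states of stabilizer nullity $m$, the stabilizer group determines the entanglement entropies up to $O(m)$ [9,10]. This gives bounds like (3) and (4) in terms of the nullity. Smoothing the nullity introduces an error proportional to $n$ [11]. The quantity $\Delta$ is at most the nullity and can be arbitrarily smaller. Ingleton violation and magic were compared numerically in Ref. [12].

Linden, Matúš, Ruskai and Winter [4] asked whether stabilizer states obey linear rank inequalities beyond those from common information. The positive half of Theorem 8 is due to Majenz [13]. Song and Cao [14] study how stabilizer entropies depend on the local dimension. For Gaussian states, the Rényi-2 theory was developed further in Refs. [15,5].

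Several of our tools have precedents. The distribution $p$ is Werner's convolution of two operators [16]. The monotonicity behind (2) has analogues for the Wehrl entropy [17] and the quantum Ruzsa divergence [18]. Theorem 1(b) is strong subadditivity for commuting squares [19]. Theorem 1(d) is a version of the Kaimanovich–Vershik inequality [20], which Goodarzi [21] proved for the quantum convolution of Ref. [18]. The proof of Theorem 4 follows the pattern of the classical arguments in Refs. [22,23], with a different auxiliary variable.

**Convention.** Logarithms are to base $d$, except in Section III, where they are natural. A party may hold any finite number of qudits or modes. We identify a set of parties with the set $I$ of qudits or modes that they hold, and $|I|$ counts the latter. Thus $\sum_I\nu_I|I|=0$ for balanced coefficients.

## II. Qudit States

Fix an integer $d>1$ and let $\chi(a)=e^{2\pi ia/d}$. The phase space $V=\mathbb Z_d^{2n}$ carries the form $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$. We write $V_I$ for the subgroup of vectors supported on $I$.

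The Weyl operators $w(p,q)|x\rangle=\chi(p\cdot(x+q))|x+q\rangle$ form a projective representation of $V$, with
$$w(u)w(v)=\chi([u,v])\,w(v)w(u),\qquad \operatorname{tr}w(u)=d^n\delta_{u,0}.$$
A *stabilizer state* is the normalized projector onto a joint eigenspace of $\{w(m):m\in M\}$, where $M$ is a subgroup on which the form vanishes. Its entropy is $n-\log|M|$, and $|\operatorname{tr}\rho w(u)|$ is the indicator function of $M$. Symplectic complements of subgroups satisfy $|M||M^\perp|=|V|$ and $M^{\perp\perp}=M$ [3].

It is convenient to treat states and distributions together. A *variable* over a finite Abelian group $G$ is a pair $P=(W,\omega)$. Here $W$ is a projective unitary representation of $G$ on a finite-dimensional space $\mathcal H$, with $W(0)=\mathbb 1$ and $\operatorname{tr}W(g)=0$ for $g\ne0$, and $\omega$ is a state on $\mathcal H$. The *multiplier* of $P$ is defined by $W(g)W(g')=m(g,g')W(g+g')$. Its *characteristic function* is $g\mapsto\operatorname{tr}\omega W(g)$.

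For a subgroup $L\subseteq G$, let $E_L$ be the Hilbert–Schmidt projection onto the span of $\{W(g):g\in L\}$, and set
$$h_L(P)=S(E_L\omega)+\log|L|-\log\dim\mathcal H,\qquad h(P)=h_G(P).$$
In particular, $h_{\{0\}}(P)=0$. There are two basic examples over $V$.

* A state $\rho$ gives the variable $Q_\rho=(w,\rho)$. Since $E_{V_I}\rho$ is $\rho_I$ tensored with a maximally mixed state, $h_{V_I}(Q_\rho)=S(\rho_I)+|I|$.
* A random point $X\in V$ gives a variable on $\mathbb C^V$, with $W(u)|x\rangle=\chi([u,x])|x\rangle$ and $\omega$ the diagonal matrix of its distribution. The multiplier is trivial, and $h_{V_I}=H(X_I)$.

Tensor products define a variable $P\times Q$ over $G\times G'$. If $G=G'$, its restriction to the diagonal is a variable $P+Q$ over $G$. Multipliers and characteristic functions multiply under this sum. Entrywise complex conjugation of $W$ and $\omega$ defines $\overline P$. The following rules are proved in Appendix A.

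**Theorem 1 (Entropy calculus).** *Let $P,Q,R$ be variables over $G$, and let $L,L'$ be subgroups.*

*(a) The number $h_L(P)$ depends only on the multiplier and the characteristic function on $L$. Moreover, $h_L(\overline P)=h_L(P)$ and $h_{L\times L'}(P\times Q)=h_L(P)+h_{L'}(Q)$, the latter also for variables over different groups.*

*(b) $h_L(P)+h_{L'}(P)\ge h_{L+L'}(P)+h_{L\cap L'}(P)$.*

*(c) If $L\subseteq L'$, then $0\le h_L(P+Q)-h_L(P)\le h_{L'}(P+Q)-h_{L'}(P)$.*

*(d) $h(P+Q+R)-h(P+Q)\le h(Q+R)-h(Q)$.*

For a random element $N$ of a finite Abelian group, define its *doubling* by
$$\sigma(N)=H(N+N')-H(N)=I(N':N+N'),$$
where $N'$ is an independent copy. We call $N$ *symmetric* if $-N$ has the same distribution. We state the main theorem with a freely chosen reference state $\tau$.

**Theorem 2 (Classical model for arbitrary states).** *Let $\rho$ and $\tau$ be states of $n$ qudits of dimension $d>1$. Let $X\in V$ have the distribution*
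$$p(x)=d^{-n}\operatorname{tr}\big(\rho\,w(x)\tau w(x)^\dagger\big),$$
*and put $\Delta(\rho|\tau)=H(X)-n-S(\rho)$. Then, for all $I$,*
$$S(\rho_I)=H(X_I)-|I|-\Delta(\rho_I|\tau_I),\qquad 0\le\Delta(\rho_I|\tau_I)\le\Delta(\rho|\tau).\tag{6}$$
*For $\tau=\rho$, write $\Delta(\rho)=\Delta(\rho|\rho)$. In this case $X$ is symmetric and*
$$\sigma(X)\le2\Delta(\rho).\tag{7}$$
*Finally, $\Delta(\rho)=0$ if and only if $\rho$ is a stabilizer state, and then $X$ is uniform on $M^\perp$.*

*Proof.* Clearly $p\ge0$. Expanding $\tau$ in Weyl operators gives
$$p(x)=d^{-2n}\sum_u\chi([x,u])\operatorname{tr}(\rho w(u))\,\overline{\operatorname{tr}(\tau w(u))}.$$
By Fourier inversion,
$$\sum_xp(x)\chi([u,x])=\operatorname{tr}(\rho w(u))\,\overline{\operatorname{tr}(\tau w(u))}.\tag{8}$$
Taking $u=0$ shows that $p$ is normalized. Taking $u\in V_I$ shows that $X_I$ is the random variable associated with $\rho_I$ and $\tau_I$. This is the identity in (6).

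The variable $Q_\rho+\overline{Q_\tau}$ has trivial multiplier and characteristic function (8). By Theorem 1(a) it has the same entropies as $X$, so
$$\Delta(\rho_I|\tau_I)=h_{V_I}(Q_\rho+\overline{Q_\tau})-h_{V_I}(Q_\rho).$$
Theorem 1(c) now gives the inequalities in (6).

Let $\tau=\rho$ and $Q=Q_\rho$. The function (8) is then real, so $X$ is symmetric. Two applications of Theorem 1(d) give
$$h(Q+\overline Q+Q+\overline Q)\le h(Q+\overline Q+Q)+\Delta(\rho)\le h(Q+\overline Q)+2\Delta(\rho).$$
The left-hand side equals $H(X+X')$ by Theorem 1(a), which proves (7).

If $\rho$ is a stabilizer state, then (8) is the indicator function of $M$. Hence $X$ is uniform on $M^\perp$, and $H(X)=2n-\log|M|=n+S(\rho)$.

Conversely, suppose that $\Delta(\rho)=0$. By (7), the distribution of $X+x$ is the same for all $x$ in the support of $p$. This support contains $0$, so $X$ is uniform on a subgroup, which we write as $M^\perp$. By (8), $|\operatorname{tr}\rho w(u)|$ is the indicator function of $M$. The operators $w(m)$, $m\in M$, therefore act as scalars on the support of $\rho$, and in particular they commute. The stabilizer state of the corresponding joint eigenspace has the same characteristic function as $\rho$, so it equals $\rho$. ∎

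**Corollary 3.** *For every balanced information inequality and every state $\rho$ of $n$ qudits,*
$$\sum_I\nu_IS(\rho_I)\ge-\nu_+\min_\tau\Delta(\rho|\tau)\ge-\nu_+\Delta(\rho).$$

*Proof.* Insert (6). The Shannon entropies contribute a nonnegative amount and the shifts cancel. The remaining terms satisfy $\sum_I\nu_I\Delta(\rho_I|\tau_I)\le\nu_+\Delta(\rho|\tau)$. ∎

The freedom in $\tau$ makes the model exact on a larger class. Suppose that $\rho$ is diagonal in a stabilizer basis, and let $\tau$ be one of the basis states. Then $w(x)\tau w(x)^\dagger$ runs through each basis state $d^n$ times, so $\Delta(\rho|\tau)=0$. This class contains all classical states and all stabilizer states subjected to Weyl noise.

To compare with the nullity, suppose that $\rho$ is supported on a stabilizer code of dimension $d^m$. For $\tau=\rho$, the variable $X$ lies in a subgroup of size $d^{n+m}$, so $\Delta(\rho)\le m$. On the other hand, a small generic rotation of each qubit of $|0\rangle^{\otimes n}$ has nullity $n$ and arbitrarily small $\Delta$.

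**Theorem 4 (Ingleton inequality for arbitrary states).** *Every state $\rho$ of $n$ qudits satisfies (4), for all disjoint subsystems $A,B,C,D$.*

*Proof.* Take $\tau=\rho$. Put $s_I=S(\rho_I)+|I|$ and $\eta=\Delta(\rho_{AB})-\Delta(\rho_B)$. For a subgroup $L\subseteq V\times V$, write $F(L)=h_L(Q_\rho\times\overline{Q_\rho})$. Then
$$F(V_I\times V_J)=s_I+s_J,\qquad F(\operatorname{diag}V_I)=s_I+\Delta(\rho_I).$$
Define the subgroups
$$Z_I=\{(a+v,\,a+b):a\in V_A,\ b\in V_B,\ v\in V_I\}.$$
We apply Theorem 1(b) to the following pairs.

| $L$ | $L'$ | $L+L'$ | $L\cap L'$ |
|---|---|---|---|
| $Z_\emptyset$ | $0\times V_{AB}$ | $V_A\times V_{AB}$ | $0\times V_B$ |
| $Z_{CD}$ | $V_{ACD}\times0$ | $V_{ACD}\times V_{AB}$ | $V_{CD}\times0$ |
| $\operatorname{diag}V_{AB}$ | $V_{BC}\times V_B$ | $Z_{BC}$ | $\operatorname{diag}V_B$ |
| $V_{AC}\times V_{AB}$ | $Z_{BC}$ | $V_{ABC}\times V_{AB}$ | $Z_C$ |
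| $Z_C$ | $Z_D$ | $Z_{CD}$ | $Z_\emptyset$ |

The first two rows give $F(Z_\emptyset)\ge s_A+s_B$ and $F(Z_{CD})\ge s_{AB}+s_{CD}$. The third gives $F(Z_{BC})\le s_{AB}+s_{BC}+\eta$. With the fourth, this yields
$$F(Z_C)\le s_{AC}+s_{BC}-s_{ABC}+s_{AB}+\eta,$$
and the same holds with $D$ in place of $C$. Substituting these bounds into the last row, we obtain
$$s_{AB}+s_{AC}+s_{BC}+s_{AD}+s_{BD}-s_A-s_B-s_{CD}-s_{ABC}-s_{ABD}\ge-2\eta .$$
The left-hand side is $\operatorname{Ing}(\rho)$, since the shifts cancel. Finally, $\eta\le\Delta(\rho)$ by (6). ∎

We next treat the general method that produces the Ingleton inequality and the inequalities of Ref. [24]. A *polymatroid* is a monotone submodular set function $f$ with $f(\emptyset)=0$. Write
$$f(z|J)=f(J\cup\{z\})-f(J),\qquad f(J:K)=f(J)+f(K)-f(J\cup K).$$
An element $z$ is a *common information* of $J$ and $K$ if the defect
$$e_f(z;J,K)=f(z|J)+f(z|K)+|f(z)-f(J:K)|$$
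vanishes.

Consider new elements $z_1,\dots,z_r$, and sets $J_j,K_j$ made up of original parties and of $z_1,\dots,z_{j-1}$. An inequality *follows from common information* if, for some such list, it holds for every polymatroid on the enlarged set with $e_f(z_j;J_j,K_j)=0$ for all $j$.

Small doubling supplies approximate common informations. Let $X\in V$ be symmetric. A *family of observations* of $X$ consists of finitely many random variables $O_i=\pi_iX+N_i$. Here $\pi_i:V\to G_i$ is a homomorphism to a finite Abelian group. The noises $N_i$ are symmetric, and independent of each other and of $X$. Set
$$f(J)=I(X:O_J)=H(O_J)-\sum_{i\in J}H(N_i),\qquad\delta=\sigma(X)+\sum_i\sigma(N_i).$$
The first expression for $f$ is monotone and the second is submodular, so $f$ is a polymatroid.

**Lemma 5.** *For any sets $J,K$ of observations, one can add an observation $z$ with $e_f(z;J,K)\le8\delta$ and $\sigma(N_z)\le2\delta$.*

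*Proof.* Let $X'$, $N'_J$ and $N''_K$ be fresh independent copies of $X$, $N_J$ and $N_K$. In $G_z=G_J\times G_K$, define
$$\pi_zx=(\pi_Jx,0),\qquad N_z=(\pi_JX'+N'_J,\ \pi_KX'+N''_K).$$
This noise is symmetric. Doubling is additive over independent tuples and, by data processing, does not increase under homomorphisms. Hence
$$\sigma(N_z)\le\sigma(X)+\sigma(N_J)+\sigma(N_K)\le2\delta.$$

We have $f(z|J)=H(O_z|O_J)-H(N_z)$, and likewise for $K$. Observe that
$$O_z-(O_J,0)=N_z+(-N_J,0),\qquad O_z+(0,O_K)=N_z+(\pi_JX,\ \pi_KX+N_K).$$
In each case, the last summand can be completed to an independent copy of $N_z$ by adding an independent random variable. Such an addition cannot decrease entropy. Both $f(z|J)$ and $f(z|K)$ are therefore at most $\sigma(N_z)\le2\delta$. The polymatroid axioms then give
$$f(z)\le f(J:K)+f(z|J)+f(z|K)\le f(J:K)+4\delta .$$

It remains to bound $f(z)$ from below. The second component of $O_z$ has entropy $H(O_K)$. Given $X'$ and $N''_K$, the first has entropy $H(O_J)$. Thus $H(O_z)\ge H(O_J)+H(O_K)$.

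On the other hand, $N_z$ is determined by a copy of $O_{J\cup K}$ together with the differences $N''_i-N'_i$ for $i\in J\cap K$. So
$$H(N_z)\le H(O_{J\cup K})+H(N_{J\cap K})+\delta .$$
Subtracting gives $f(z)\ge f(J:K)-\delta$. Altogether the defect is at most $2\delta+2\delta+4\delta$. ∎

**Theorem 6 (Inequalities from common information).** *For every balanced inequality that follows from common information, there is a constant $C$ such that*
$$\sum_I\nu_IS(\rho_I)\ge-C\Delta(\rho)$$
*for all $n$, all $d>1$ and all states $\rho$.*

*Proof.* Polymatroids on the enlarged set form a polyhedral cone, and the common information conditions are linear equations. By Farkas' lemma there is a constant $c$ such that every such polymatroid satisfies
$$\sum_I\nu_If(I)\ge-c\sum_{j=1}^re_f(z_j;J_j,K_j).$$
Let $X$ be the model of Theorem 2 with $\tau=\rho$. Let each party observe its own component of $X$ without noise. Then $f(I)=H(X_I)$, and $\delta\le2\Delta(\rho)$ by (7).

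Apply Lemma 5 $r$ times. Each step preserves the existing values of $f$ and at most triples $\delta$. The defects therefore sum to at most $8\cdot3^r\Delta(\rho)$. Using (6) as in Corollary 3, we obtain the claim with $C=8\cdot3^rc+\nu_+$. ∎

These bounds cannot be obtained by replacing $\rho$ with a stabilizer state of the same system whose entropies are all within a universal multiple of $\Delta(\rho)$. Indeed, let $d$ be prime and let $\rho$ be the uniform mixture of $|1\rangle,\dots,|k\rangle$, where $k=\lfloor\sqrt d\rfloor$. Then $X$ takes fewer than $2kd$ values, so $\Delta(\rho)\le\log2$. But $S(\rho)=\log k$ is at distance at least $\log k$ from the stabilizer entropies $0$ and $1$.

For a pure state, the stabilizer Rényi entropy is $M_\alpha=H_\alpha(X)-n$, with $\tau=\rho$ [7]. The next statement applies to the Ingleton inequality, which has classical violations [4]. It also applies to the conditional Zhang–Yeung inequality, by Refs. [5,6].

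**Proposition 7.** *Fix $d$, and suppose that a linear entropy inequality is violated by some finite-dimensional state. Then its violation cannot be bounded by a function that is $o(\Delta)$ as $\Delta\to\infty$. Moreover, there are pure states with arbitrarily large violation and $M_\alpha\le\frac{\alpha}{\alpha-1}\log4$ for all $\alpha>1$, where one additional party holds the purifying system.*

*Proof.* Embed the violating state in qudits. Both the violation and $\Delta$ are additive under tensor products, which proves the first claim.

For the second we adapt an example of Ref. [8]. Let $\phi$ be a purification. Give a flag qudit to each party, including the purifying one, and set
$$|\psi_m\rangle=\tfrac{\sqrt3}2|0\cdots0\rangle|0\cdots0\rangle+\tfrac12|1\cdots1\rangle|\phi\rangle^{\otimes m}.$$
Every nonempty set $I$ of original parties has entropy $H(\tfrac14,\tfrac34)+\tfrac m4S(\phi_I)$. The violation thus grows linearly in $m$.

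Each of the $d^n$ diagonal Weyl operators has expectation of modulus at least $1/2$. Hence $\sum_xp(x)^\alpha\ge d^n(4d^n)^{-\alpha}$, which is the bound on $M_\alpha$. ∎

A *linear rank inequality* is one that holds for $r(I)=\dim\sum_{i\in I}U_i$, for all finite-dimensional subspaces $U_i$ over all fields. Every inequality that follows from common information is of this kind. The following result, proved in Appendix B, shows that Theorem 6 does not extend to the larger class.

**Theorem 8.** *The stabilizer states of local dimension $d$ satisfy all balanced linear rank inequalities, for all numbers of parties, if and only if $d$ is square-free.*

## III. Gaussian States

Let $\rho$ be a bosonic Gaussian state of $n$ modes. We normalize its covariance matrix $\Sigma>0$ so that $\Sigma\pm\frac i2\Omega\ge0$, where $\Omega$ is the symplectic matrix.

The reduced state $\rho_I$ has covariance matrix $\Sigma_I$. By Williamson's theorem, a symplectic congruence brings $\Sigma_I$ to the form $\bigoplus_k\lambda_k\mathbb 1_2$ with $\lambda_k\ge\frac12$. The entropy is [25]
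$$S(\rho_I)=\sum_kg(\lambda_k),\qquad g(\lambda)=(\lambda+\tfrac12)\log(\lambda+\tfrac12)-(\lambda-\tfrac12)\log(\lambda-\tfrac12).$$
The Wigner function model of Ref. [3] uses the matrix $\Sigma$ alone. We use all the matrices $\Sigma+it\Omega$ with $|t|<\frac12$. They are positive definite, because each is a convex combination of $\Sigma$, with positive weight, and one of $\Sigma\pm\frac i2\Omega$.

**Theorem 9 (Classical model for the Gaussian von Neumann entropy).** *Let $\rho$ be a bosonic Gaussian state, and let $T$ be uniform on $(-\frac12,\frac12)$. Given $T=t$, let $X\in(\mathbb C^2)^n$ be a circularly symmetric complex normal vector with covariance $\Sigma+it\Omega$. Then (5) holds for all $I$, where $H$ is the differential entropy.*

*Proof.* Given $T=t$, the marginal $X_I$ has covariance $\Sigma_I+it\Omega_I$. Symplectic matrices have determinant one, so
$$\det(\Sigma_I+it\Omega_I)=\prod_k(\lambda_k+t)(\lambda_k-t).$$
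Direct integration gives $\int_{-1/2}^{1/2}\log(\lambda\pm t)\,dt=g(\lambda)-1$, including at $\lambda=\frac12$. Therefore
$$H(X_I|T)=2|I|\log(\pi e)+\int_{-1/2}^{1/2}\log\det(\Sigma_I+it\Omega_I)\,dt=2|I|\log\pi+2S(\rho_I).\qquad∎$$

**Corollary 10.** *A balanced inequality holds for the von Neumann entropies of all bosonic Gaussian states if and only if it holds for all nondegenerate jointly normal random vectors. In that case it also holds for all fermionic Gaussian states. In particular, both classes of states satisfy all balanced information inequalities.*

*Proof.* A complex normal vector is a real normal vector of twice the dimension. An inequality valid for normal vectors thus holds for $X$ given $T=t$. Averaging over $t$ and using (5) gives it for $\rho$.

Conversely, let $K$ be a real positive definite matrix. For large $a$, there is a Gaussian state with uncorrelated positions and momenta, each of covariance $aK$. The symplectic eigenvalues on $I$ are the eigenvalues of $aK_I$. Hence, as $a\to\infty$,
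$$S(\rho_I)=\log\det K_I+|I|(1+\log a)+o(1).$$
A balanced inequality for these states therefore implies the same inequality for the normal vector with covariance $K$.

For a fermionic Gaussian state, let $\Gamma$ be the real antisymmetric Majorana covariance matrix, and put $R=(\mathbb 1+i\Gamma)/2\ge0$. Then $S(\rho_I)=-\operatorname{tr}R_I\log R_I$ and $\operatorname{tr}R_I=|I|$. We use an integral representation of a type familiar for free fields [26]. For $x\ge0$ and $b\to\infty$,
$$\int_0^b\log(1+x/s)\,ds=x\log b+x-x\log x+o(1).$$
It follows that
$$S(\rho_I)=\int_0^\infty\Big(\log\det(\mathbb 1+R_I/s)-|I|\log(1+1/s)\Big)ds .$$
Up to a multiple of $|I|$, the integrand is a marginal entropy of the complex normal vector with covariance $\mathbb 1+R/s$. So the inequality holds under the integral.

The last claim follows because balanced information inequalities hold for differential entropies [1]. ∎

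There is also an analogue of (3). Let $\rho$ be any bosonic state with finite second moments, and let $\rho^G$ be the Gaussian state with the same first and second moments. The difference $S(\rho_I^G)-S(\rho_I)$ is the relative entropy $S(\rho_I\|\rho^G_I)$ [27]. By data processing, it lies between $0$ and $S(\rho^G)-S(\rho)$. Every balanced inequality valid for normal vectors thus holds for $\rho$ up to $\nu_+\big(S(\rho^G)-S(\rho)\big)$.

## Appendix A: Entropy Calculus on Phase Space

*Proof of Theorem 1.*

*(a)* Let $k=\dim\mathcal H$. The operators $W(g)$ are pairwise orthogonal, so
$$F:=kE_L\omega=\sum_{g\in L}\overline{\operatorname{tr}(\omega W(g))}\,W(g),\qquad h_L(P)=\log|L|-\tfrac1k\operatorname{tr}F\log F.$$
Each moment $\frac1k\operatorname{tr}F^j$ can be computed from the multiplier and the characteristic function on $L$. These moments determine the normalized eigenvalue distribution of $F$, and hence $h_L(P)$. Complex conjugation preserves spectra. Additivity follows from $E_{L\times L'}=E_L\otimes E_{L'}$.

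*(b)* The range of $E_L$ is a unital $*$-algebra, so $E_L$ is a trace-preserving conditional expectation. In particular, it is a channel, and $S(\xi\|E_L\xi)=S(E_L\xi)-S(\xi)$ for every state $\xi$. Orthogonality gives $E_LE_{L'}=E_{L\cap L'}$.

Apply the channel $E_{L'}$ to the pair $E_{L+L'}\omega$, $E_L\omega$. Data processing yields
$$S(E_L\omega)-S(E_{L+L'}\omega)\ge S(E_{L\cap L'}\omega)-S(E_{L'}\omega).$$
Together with $|L||L'|=|L+L'||L\cap L'|$, this is the claim.

*(c)* Apply (b) to $P\times Q$ and the subgroups $\operatorname{diag}L'$ and $L\times L'$. Their sum is $L'\times L'$ and their intersection is $\operatorname{diag}L$. After cancelling $h_{L'}(Q)$, we get
$$h_{L'}(P+Q)+h_L(P)\ge h_{L'}(P)+h_L(P+Q).$$
Nonnegativity follows by applying this to the pair $\{0\}\subseteq L$.

*(d)* Apply (b) to $P\times Q\times R$ and the subgroups $\{(g,g,g')\}$ and $\{(g,g',g')\}$. Their sum is $G^3$ and their intersection is the diagonal. Hence
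$$h(P+Q)+h(R)+h(P)+h(Q+R)\ge h(P)+h(Q)+h(R)+h(P+Q+R).\qquad∎$$

## Appendix B: Linear Rank Inequalities and the Local Dimension

*Proof of Theorem 8.* If $d$ is square-free, then $M^\perp$ is a direct sum of vector spaces over the prime fields $\mathbb F_\ell$ with $\ell\mid d$. So $H(X_I)$ is a nonnegative combination of linear rank functions, and (1) gives the claim [13].

Now let $\ell^2\mid d$ for a prime $\ell$. Multiplication by $\ell$ and by $\ell^2$ have the same kernel in every vector space, but not in $\mathbb Z_{\ell^2}$. We turn this familiar difference into a rank inequality, using von Staudt's geometric construction of addition. Below, $c$ denotes constants that depend only on $\ell$.

*1. Lattice terms.* Define expressions in four subgroups by $y_0=x_1$ and
$$y_{j+1}=\Big(\big((y_j+x_3)\cap(x_2+x_4)\big)+\big((x_2+x_3)\cap(x_1+x_4)\big)\Big)\cap(x_1+x_2),$$
and put $t_j=y_j\cap x_1$. For an Abelian group $G$, let $F_1,F_2,F_3$ be the coordinate axes of $G^3$, and let $F_4$ be the diagonal. Induction gives $y_j(F)=\{(g,-jg,0):g\in G\}$. Hence $t_j(F)\cong\{g\in G:jg=0\}$.

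*2. Stability.* Let $U_1,\dots,U_4$ be subspaces over any field, with rank function $r$. Write $\hat\imath=\{1,2,3,4\}\setminus\{i\}$ and
$$\alpha_i=r(i|\hat\imath),\qquad\beta_i=\sum_{j\ne i}r(j)-r(\hat\imath),\qquad\varepsilon=\sum_i(\alpha_i+\beta_i).$$
Consider the vector space $G=\{u\in\prod_iU_i:u_1+u_2+u_3=u_4\}$. Its projection to $U_i$ has a kernel of dimension $\beta_i$ and an image of codimension $\alpha_i$. The map $\Phi(u,u',u'')=u_1+u'_2+u''_3$ on $G^3$ therefore has a kernel of dimension at most $\varepsilon$. It maps $F_i$ onto a subspace of $U_i$ of codimension at most $\varepsilon$.

We use the metric $\operatorname{dist}(U,U')=\dim U+\dim U'-2\dim(U\cap U')$. Dimension is 1-Lipschitz for it, and so are sum and intersection in each argument. The map $\Phi$ preserves sums. It preserves intersections up to distance $\dim\ker\Phi$, and it changes dimensions by at most the same amount.

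Induction on terms now gives $|\dim t_j(U)-\dim t_j(F)|\le c\varepsilon$ for $j\le\ell^2$. Since $G$ is a vector space, $t_\ell(F)=t_{\ell^2}(F)$. Thus
$$\dim t_{\ell^2}(U)-\dim t_\ell(U)\le c\varepsilon.\tag{9}$$

*3. A rank inequality.* We represent each subterm of $t_\ell$ and $t_{\ell^2}$ by a set of indices. The term $x_i$ is represented by $\{i\}$, and a sum by the union of the two sets. For an intersection of terms represented by $J$ and $K$, introduce a new index $z$ and the linear expression
$$e_z=r(J:K)-r(z)+2r(z|J)+2r(z|K).$$
Let $U_z$ be an arbitrary subspace, and write $U_J=\sum_{i\in J}U_i$. The codimension of $U_z\cap U_J\cap U_K$ in $U_z$ is at most $r(z|J)+r(z|K)$. Hence $\operatorname{dist}(U_z,U_J\cap U_K)\le e_z$.

By induction, the subspace representing each term is within $c\sum_ze_z$ of the value of that term. Let $z'$ represent $t_{\ell^2}$ and let $z''$ represent $t_\ell$. Then (9) gives the linear rank inequality
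$$r(z')-r(z'')\le c\Big(\varepsilon+\sum_ze_z\Big).\tag{10}$$

Now take $G=\mathbb Z_{\ell^2}$ and $U_i=F_i$, and let each $U_z$ be the exact value of its term. Put $r(I)=\log|U_I|$. The right-hand side of (10) vanishes, while the left-hand side is $\log\ell>0$.

*4. Balancing.* Let $E$ be the set of all indices, and put
$$r^\flat(I)=r(I)-\sum_{i\in I}r(i|E\setminus\{i\}).$$
If $r$ is the rank function of subspaces $U_i$, then $r^\flat$ is that of the subspaces $U_i\cap U_{E\setminus\{i\}}$, because both families have the same linear relations. So (10) applied to $r^\flat$ is again a linear rank inequality. It is balanced, since $r^\flat=0$ for additive set functions. In our example every subgroup lies in the sum of the others. Hence $r^\flat=r$ there, and the violation persists.

*5. The state.* Choose a uniformly random character of $\mathbb Z_{\ell^2}^3$, and give party $i$ its values on a list of generators of $U_i$. These values are $d$-th roots of unity, which we identify with elements of $\mathbb Z_d$. The resulting vector is uniform on a subgroup of $\mathbb Z_d^n$, so its diagonal density matrix is a stabilizer state. The parties in $I$ hold exactly the restriction of the character to $U_I$, which has entropy $\log|U_I|$. This state violates the balanced inequality. ∎
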